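# Smooth Clipping Can Erase the Target in the Reverse-BSDE Diffusion Sampler

Claude

*Autonomous unpublished manuscript*

## Abstract

The Reverse-BSDE Diffusion Sampler of Batista, Gonçalves, Saporito and Targino learns a score from BSDE residuals, clipping the control by $c\tanh(\cdot/c)$. We study the functions that minimize its population loss up to a constant factor, for the gradient parametrization, a constant noise schedule, a frozen training law and a smooth log-density with polynomially growing derivatives. With bounded clipping level, rollout length and Hessian bound $\Lambda$, we prove that the output converges, as the number $N$ of steps grows, to a Gaussian that does not depend on the target. When the clipping level is at least twice the target score on a ball of radius $\log N$ and the rollout length is fixed, the optimal loss has order
$$N^{-2}+\min\{c^{-2}N^{-3/2},\ \Lambda^{-1/5}N^{-7/5}\}\qquad(1\lesssim c\lesssim\sqrt N),$$
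and the learned control vanishes if and only if $c=o(N^{1/4})$ and $\Lambda=o(N^3)$. Finally, for a regular exact score and a fixed Lipschitz bound, rollouts of length $\ell$ erase the target if $c^4\ell/N\to0$. They recover the output of the exact reverse diffusion if $c^4\ell/N\to\infty$ and $\ell\to\infty$.

## 1 Introduction

Diffusion samplers carry Gaussian noise to a distribution known only through an unnormalized density $\pi$. Since no data are available, their drift must be learned from an identity that the exact drift satisfies. Their accuracy therefore depends on which functions the training loss prefers.

Batista et al. [3] obtain such an identity by writing the reverse diffusion as a forward-backward stochastic differential equation (FBSDE). Their Reverse-BSDE Diffusion Sampler (RBDS) minimizes one-step and short rollout residuals of the backward equation, and stabilizes the quadratic driver by passing the control through $c\tanh(\cdot/c)$. They bound the sampling error by an initialization term, a discretization term and a control error $\varepsilon_Z$. They also caution that this bound does not show that training makes $\varepsilon_Z$ small.

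In this work we ask whether their bound can be improved to a convergence theorem, granting exact expectations and a successful optimizer. For the gradient parametrization it cannot. Refining the grid drives the learned control to zero, and the sampler loses all dependence on $\pi$. This happens even for targets whose score is everywhere far below the clipping level.

The cause is the cubic difference between $z$ and $c\tanh(z/c)$. With step size $h$, it adds a term of order $h/c^4$ to the loss, whereas the equation for the score is enforced at order $h^2$. It then becomes cheaper to violate the equation in a short terminal layer and to use no control before it. A sufficiently irregular network has another option: it can undo the clipping by small, rapid oscillations. Most of our analysis goes into finding the cost of that option, which yields the threshold $N^3$.

A posteriori estimates for coupled FBSDEs were proved under weak coupling or monotonicity by Han and Long [6] and by Negyesi et al. [9]. Andersson et al. [2] observed failure under strong coupling numerically, and Bender and Flierl [4] recently proved a strongly coupled estimate for bounded Lipschitz controls. These works concern the terminal loss.

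The closest work on local losses is that of Park and Tu [11]. For a fixed smooth network without clipping, they identify a squared-Hessian bias in the Euler loss. They also examine the multi-step losses of Nüsken and Richter [10]. Jia and Zhou [7] showed that the mean-square temporal-difference error measures a quadratic variation, which is the same mechanism as the term of order $h$ above. Our oscillating competitor is a quantitative form of the construction behind Alberti's Lusin theorem for gradients [1]. Matching a construction with an ansatz-free lower bound follows the approach of Kohn and Müller [8] to microstructure.

Our contributions are a proof that the RBDS objective can erase the target, a two-sided scaling law for its minimum, and thresholds for the clipping level, the curvature of the network and the rollout length. Unlike expansions at a fixed network, these results describe the minimizers themselves and the laws they generate. They are asymptotic in $N$ and do not describe the trajectory of an optimizer.

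## 2 Reverse diffusions and the training loss

We take the noise schedule $\beta$ constant, as in the experiments of [3]. Replacing $(T,c)$ by $(\beta^2T,c/\beta)$, we may assume $\beta=1$. Let $\pi>0$ be integrable on $\mathbb R^n$, put $g=\log\pi$, and let $\xi\sim N(0,I_n)$. The value function of [3] is
$$u^\star(t,x)=\log\mathbb E\,\pi\big(e^{(T-t)/2}x+\sqrt{e^{T-t}-1}\,\xi\big),$$
and it solves
$$\partial_tu^\star+\tfrac12x\cdot\nabla u^\star+\tfrac12|\nabla u^\star|^2+\tfrac12\Delta u^\star=0,\qquad u^\star(T,\cdot)=g.\tag{1}$$
We write $\mu^\star$ for the law at time $T$ of $dX=(\frac12X+\nabla u^\star(t,X))\,dt+dW$ with $X_0\sim N(0,I_n)$. It differs from the target only by the initialization error.

Let $h=T/N$, and let $S_c(p)=c\tanh(p/c)$ act componentwise. A candidate is a sequence $u=(u_0,\dots,u_N)$ of $C^2$ functions with $u_N=g$. Its control is $b_i=S_c(\nabla u_i)$, and its Euler steps and residuals are
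$$X_{i+1}=X_i+h\big(\tfrac12X_i+b_i(X_i)\big)+\sqrt h\,\xi_i,$$
$$\mathcal R_i=u_{i+1}(X_{i+1})-u_i(X_i)-\tfrac h2|b_i(X_i)|^2-\sqrt h\,b_i(X_i)\cdot\xi_i,$$
with independent standard Gaussian $\xi_i$. The output $\mu_u$ is the law of $X_N$ when $X_0\sim N(0,I_n)$.

The rollout residual is $\mathcal D_i=\sum_{j=i}^{\min(i+\ell,N)-1}\mathcal R_j$, so rollouts stop at the terminal time. Given training laws $q_i$ and a fixed weight $\lambda\ge0$, the objective is
$$\mathcal L(u)=\frac1N\sum_{i=0}^{N-1}\int\mathbb E\big[\mathcal R_i^2+\lambda\mathcal D_i^2\,\big|\,X_i=x\big]\,q_i(dx).$$
The laws $q_i$ are frozen during minimization, as the replay buffer is between refreshes. We minimize over the class $\mathcal U_m(\Lambda)$ of candidates with
$$|\nabla u_i(0)|\le\Lambda,\qquad\|\nabla^2u_i(x)\|\le\Lambda(1+|x|)^m.$$
No regularity in time is imposed. The following assumptions hold throughout.

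**Assumption 1 (Smooth target).** The function $g$ is $C^3$, and its derivatives up to order three grow at most polynomially.

**Assumption 2 (Training law).** There are a continuous function $q_*>0$ and a number $\gamma_0>0$ such that $q_i(dx)\ge q_*(x)\,dx$ and $\int e^{\gamma_0|x|^2}q_i(dx)\le2$ for all $N$ and $i$.

**Assumption 3 (Parameters).** The numbers $c$ and $\Lambda$ may depend on $N$. They satisfy $c_0\le c\le h^{-1/2}$ and $\Lambda\ge\Lambda_0$, where $c_0>0$ is fixed and $\Lambda_0$ is a sufficiently large constant depending on $\pi,T,c_0$. In Theorems 1 and 2, $m$ is also a sufficiently large constant depending on $\pi$.

**Remark 1.** The Gaussian component of the broad proposal in [3] supplies $q_*$. The tail bound holds for the replay law of any model with bounded clipping level, including the model being trained.

The next assumption is used only where it is named.

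**Assumption 4 (Regular score).** The spatial derivatives of $u^\star$ of orders two to four are continuous and bounded on $[0,T]\times\mathbb R^n$.

It holds for Gaussians and for finite Gaussian mixtures with a common covariance, since $u^\star$ is then a quadratic plus a log-sum-exp of affine functions.

## 3 Erasure of the target

A sequence $u^N\in\mathcal U_m(\Lambda)$ is *near-minimizing* if $\mathcal L(u^N)/\inf_{\mathcal U_m(\Lambda)}\mathcal L$ stays bounded as $N\to\infty$. Such sequences exist, because the infimum is positive by (13) below. We say that *the control vanishes* if
$$h\sum_{i<N}\int_{|x|\le R}|b_i(x)|^2\,dx\longrightarrow0\qquad\text{for every }R.$$
We say that *the target is erased* if, in addition,
$$\operatorname{TV}\big(\mu_{u^N},\,N(0,(2e^T-1)I_n)\big)\longrightarrow0.$$

Our first result covers the clipping levels and short rollouts used in [3].

**Theorem 1.** *Suppose Assumptions 1–3 hold and $\ell$ is fixed. If $c=o(N^{1/4})$ and $\Lambda=o(N^{7/4})$, then every near-minimizing sequence erases the target.*

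The proof uses only that $\mathcal L(u^N)=O(h^{3/2}c^{-2})$. This value is reached by a *ramp*
$$U_i=\big(1-(N-i)/M\big)_+\,g,\tag{2}$$
with $M$ of order $c^2\sqrt N$. The conclusion therefore also holds for any network family inside $\mathcal U_m(\Lambda)$ that matches the loss of this ramp up to a constant factor.

One might attribute Theorem 1 to a clipping level too low to represent the score. To exclude this explanation, we impose
$$\|\nabla g(x)\|_\infty\le c/2\qquad\text{for }|x|\le\log N.\tag{3}$$
A large fixed $c$ satisfies (3) when the score is bounded. A suitable power of $\log N$ satisfies it for every target in Assumption 1. Under (3) the thresholds can be determined exactly.

**Theorem 2 (Scaling law and sharp thresholds).** *Suppose Assumptions 1–3 and (3) hold, and $\ell$ is fixed.*

*(a) For large $N$, with constants independent of $N$, $c$ and $\Lambda$,*
$$\inf_{\mathcal U_m(\Lambda)}\mathcal L\ \asymp\ h^2+\min\big\{c^{-2}h^{3/2},\ \Lambda^{-1/5}h^{7/5}\big\}.$$

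*(b) The control of a near-minimizing sequence vanishes if and only if $c=o(N^{1/4})$ and $\Lambda=o(N^3)$. In that case the target is erased.*

*(c) Suppose also that Assumption 4 holds, that $c\ge\log^2N$, and that $\liminf\,(cN^{-1/4}+\Lambda N^{-3})>0$. Then some near-minimizing sequence satisfies $\operatorname{TV}(\mu_{u^N},\mu^\star)\to0$.*

Thus, when $c=o(N^{1/4})$, a near-minimizer needs a Hessian bound of order $N^3$ to retain any control. This is so even for a Gaussian target, whose exact value function is quadratic. The proofs are given in Appendix C.

## 4 Changing the algorithm

### 4.1 Longer rollouts

Over a longer rollout, errors in (1) add up while the noise caused by clipping averages out. The next theorem gives the length at which this takes effect, for networks with uniformly Lipschitz gradients.

**Theorem 3 (Rollout threshold).** *Suppose Assumptions 1–4 hold and $\lambda>0$. Minimize over $\mathcal U_0(\Lambda)$ with $\Lambda$ fixed, and let $1\le\ell\le N$ depend on $N$.*

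*(a) If $c^4\ell/N\to0$, every near-minimizing sequence erases the target.*

*(b) If $c^4\ell/N\to\infty$ and $\ell\to\infty$, every near-minimizing sequence satisfies $\operatorname{TV}(\mu_{u^N},\mu^\star)\to0$.*

In particular, at a bounded clipping level, no rollout length $o(N)$ prevents erasure in this class. Part (b) gives a regime in which minimizing the RBDS loss leaves only the initialization error.

### 4.2 Direct and hybrid parametrizations of $Z$

In the hybrid parametrization of [3], $b_i=S_c(z_i)$ for a separate field $z_i$. A fixed positive multiple of $N^{-1}\sum_i\int|z_i-\nabla u_i|^2dq_i$ is added to the loss. If $z_i$ ranges over all measurable fields, Theorems 1 and 2 remain true.

The direct parametrization omits this penalty. Under (3) and with $\ell$ fixed, its near-minimizers never have vanishing control. The same holds for the gradient parametrization if $S_c$ is replaced by the projection onto $[-c,c]^n$, a truncation of the kind used in [4, 5]. Remark 2 in Appendix C verifies these statements.

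## 5 The synthetic targets

Five of the six targets in [3] satisfy Assumption 1: the quartic, the two mixtures, the correlated Gaussian and the banana. The rings target is not covered. The quartic, correlated Gaussian and banana experiments use the gradient parametrization with $T=2.6$, $\beta=1$ and $c\in[1.5,20]$. For all three, Theorem 1 gives the same limit, a centered Gaussian with covariance approximately $25.9\,I_2$.

The quartic target gives $[-1.5,1.5]^2$ mass greater than $0.998$, while this Gaussian gives it mass less than $0.056$. The limiting total-variation error therefore exceeds $0.94$.

The experiments use $N=112$. There $c^4h$ is about $0.12$ at $c=1.5$ and $5.9$ at $c=4$, so our limit theorems do not predict their outcome. We do note that, in the ablation of [3], a coarser grid lowers the marginal Wasserstein error on the three gradient-parametrized targets and raises it on the other three. Those runs are short, and this agreement is only suggestive.

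## 6 Conclusion

With the gradient parametrization and smooth clipping, refining the grid can make the minimizers of the RBDS loss forget the target. Under (3) and for fixed rollout length, the control vanishes exactly when $c\ll N^{1/4}$ and $\Lambda\ll N^3$. For regular scores and a fixed Lipschitz bound, long rollouts move the transition to $c^4\ell\asymp N$. We do not determine the behavior at this last transition, or whether the exponent $7/4$ is optimal when (3) fails.

## Appendix A. An inequality for clipped gradients

We write $\langle f\rangle_Q$ for the mean of $f$ over $Q$. The map $S_c$ is odd and $1$-Lipschitz. For scalar $p$, the Taylor series of $\tanh$ and $\operatorname{artanh}$ give
$$\frac{|S_c(p)|^3}{3c^2}\le|p|-|S_c(p)|\le\frac{|p|^3}{3c^2},\qquad p-S_c(p)\ge\frac{p^3}{5c^2}\quad(0\le p\le c).\tag{4}$$

The following lemma bounds the slope of a nearly affine function whose clipped derivative reproduces that slope.

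**Lemma 1.** *Let $Q$ be an axis-parallel closed cube of side $\sqrt h$, let $p\in[-c,c]$, and let $w\in C^2(Q)$ satisfy $|\partial_j^2w|\le\Lambda$. If $r>0$ and*
$$\langle w^2\rangle_Q\le r^2,\qquad\big\langle|S_c(p+\partial_jw)-p|^2\big\rangle_Q\le r^2/h,$$
*then, for an absolute constant $C$,*
$$|p|^3\le C\big(c^2rh^{-1/2}+\Lambda^{1/2}r^{5/2}h^{-1}\big).$$

*Proof.* By symmetry, assume $p\ge0$. Put
$$f=\partial_jw,\qquad e=|S_c(p+f)-p|,\qquad s=r/\sqrt h,\qquad\nu=p-S_c(p),$$
and let $B=\{f<-2c\}$ and $G=\{|w|<2r\}$.

If $f\ge0$, then $p-e\le S_c(p)+f$, so $f\ge\nu-e$. If $-2c\le f<0$, then $p-e\le S_c(p)+f/15$, because $S_c'\ge1/15$ on $[-2c,c]$. In both cases $\nu\le f+15e$. On $B$ we have $S_c(p+f)\le-c/2$, and hence $e\ge\max(\nu,c/2)$.

Chebyshev's inequality gives $|G|\ge\frac34|Q|$. Since $\langle e^2\rangle_Q\le s^2$, it follows that
$$\tfrac34\nu\le\langle f\mathbf 1_{G\setminus B}\rangle_Q+15s,\qquad\frac{|B|}{|Q|}\le\min\Big\{\frac{2s}c,\frac{4s^2}{c^2}\Big\}.\tag{5}$$

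Consider a segment crossing $Q$ in direction $j$. Along it, $f\mathbf 1_G$ is almost everywhere the derivative of the truncation of $w$ to $[-2r,2r]$. Its integral over any subinterval is therefore at most $4r$ in absolute value. In particular, $|\langle f\mathbf 1_G\rangle_Q|\le4s$.

Let $I$ be a component of $B$ in this segment. If $I$ is the whole segment, then $|\int_If\mathbf 1_G|\le4s|I|$. Otherwise $f=-2c$ at an endpoint of $I$, so $|f|\le2c+\Lambda|I|$ on $I$, and
$$\Big|\int_If\mathbf 1_G\Big|\le\min\{4r,\ 2c|I|+\Lambda|I|^2\}\le\big(2c+2\sqrt{r\Lambda}\big)|I|.$$
Summing over components, integrating over segments and using (5), we obtain
$$|\langle f\mathbf 1_{G\cap B}\rangle_Q|\le8s+8\sqrt{r\Lambda}\,s^2/c^2.$$
Hence $\frac34\nu\le27s+8\sqrt{r\Lambda}\,s^2/c^2$. The claim follows from (4). ∎

## Appendix B. One-step estimates

From now on $N$ is large, and $C$ denotes constants depending only on quantities that are held fixed. The symbol $\mathsf P$ denotes a bound of the form $C(1+|x|+|\xi_i|)^C$, without $\xi_i$ for functions of $x$ alone. Put
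$$\omega=c^4h+(\Lambda h^3)^{2/5},$$
and note that $\omega\ge c_0^4h$. With $x=X_i$ and $y=X_{i+1}$, eliminating $\xi_i$ gives
$$\mathcal R_i=u_{i+1}(y)-A_x(y),\qquad A_x(y)=u_i(x)+b_i(x)\cdot(y-x)-\tfrac h2\big(x\cdot b_i(x)+|b_i(x)|^2\big).\tag{6}$$
The function $A_x$ is affine in $y$, however irregular $b_i$ may be.

Fix $R\ge1$. Let $K=[-R',R']^n$, where $R'\in[R,R+1]$ is a multiple of $\sqrt h$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are Lebesgue norms on $K$.

**Lemma 2.** *For each $u\in\mathcal U_m(\Lambda)$ there are numbers $\rho_i\ge0$ with $h\sum_{i<N}\rho_i^2\le C\mathcal L(u)$ such that, for all $i<N$ and $p\in\mathbb R^n$,*
$$\|b_i-\langle b_i\rangle_K\|_2\le C\rho_i/h,\tag{7}$$
$$\inf_{k\in\mathbb R}\|u_{i+1}-p\cdot x-k\|_2\le C\big(\rho_i/\sqrt h+\|b_i-p\|_2\big),\tag{8}$$
$$\|u_{i+1}-u_i\|_1\le C\big(\rho_i+h+h\|b_i\|_2^2\big),\tag{9}$$
$$\|b_i\|_2^2\le C\big(E_i^{1/3}+E_i\big),\qquad\text{where }E_i=\omega(1+\rho_i^2/h^2).\tag{10}$$

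*Proof.* Partition $K$ into cubes $Q$ of side $\sqrt h$ and center $x_Q$. Let $Q^*$ be the concentric cube with three times the side. Define
$$\rho_Q^2=\frac1{|Q|^2}\int_Q\int_{Q^*}|u_{i+1}(y)-A_x(y)|^2\,dy\,dx,\qquad\rho_i^2=\sum_Q|Q|\rho_Q^2.$$
Since $c\sqrt h\le1$, the transition density from $x\in Q$ to $y\in Q^*$ is at least $1/(C|Q|)$. Assumption 2 now gives $h\sum_i\rho_i^2\le C\mathcal L(u)$.

Let $A_Q$ be the mean of $A_x$ over $x\in Q$. Its slope is $p_Q=\langle b_i\rangle_Q\in[-c,c]^n$. By Jensen's inequality, $\langle|u_{i+1}-A_Q|^2\rangle_{Q^*}\le\rho_Q^2$. Also, the mean of $|A_x(y)-A_Q(y)|^2$ over $Q\times Q$ is at most $\rho_Q^2$, because a variance is bounded by a second moment.

Every affine function $A$ satisfies $\sup_Q|A|+\sqrt h|\nabla A|\le C\langle A^2\rangle_Q^{1/2}$. Applying this to $A_x-A_Q$ and averaging in $x$ gives
$$h\langle|b_i-p_Q|^2\rangle_Q+\Big\langle\big|u_i-\tfrac h2(x\cdot b_i+|b_i|^2)-A_Q\big|^2\Big\rangle_Q\le C\rho_Q^2.\tag{11}$$
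Comparing both $u_i$ and $u_{i+1}$ with $A_Q$ proves (9).

We next use the discrete Poincaré inequality
$$\inf_k\sum_Q|Q|\,|f_Q-k|^2\le\frac Ch\sum_{Q\sim Q'}|Q|\,|f_Q-f_{Q'}|^2,$$
where $Q\sim Q'$ means that the cubes share a face. For such cubes, $A_Q$ and $A_{Q'}$ both approximate $u_{i+1}$ on $Q$. Hence $|p_Q-p_{Q'}|\le C(\rho_Q+\rho_{Q'})/\sqrt h$. The Poincaré inequality and (11) give (7).

For (8), let $v=u_{i+1}-p\cdot x$. Both $\langle|v-\langle v\rangle_Q|^2\rangle_Q^{1/2}$ and $|\langle v\rangle_Q-\langle v\rangle_{Q'}|$ are at most $C(\rho_Q+\sqrt h|p_Q-p|)$. Apply the Poincaré inequality to the means of $v$, and use $\sum_Q|Q||p_Q-p|^2\le\|b_i-p\|_2^2$.

Finally, put $w=u_i-A_Q-\frac h2(x_Q\cdot p_Q+|p_Q|^2)$. On $Q$,
$$h\big|x\cdot b_i+|b_i|^2-x_Q\cdot p_Q-|p_Q|^2\big|\le C\sqrt h\,|b_i-p_Q|+Ch.$$
So (11) gives $\langle w^2\rangle_Q\le C(\rho_Q+h)^2$. Moreover, $b_i=S_c(p_Q+\nabla w)$. Lemma 1 therefore applies to each coordinate, with $r=C(\rho_Q+h)$ and with $C\Lambda$ in place of $\Lambda$.

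Writing $t_Q=\sqrt\omega\,(1+\rho_Q/h)$, we obtain $|p_Q|^3\le C(t_Q+t_Q^{5/2})$. Since $\rho_Q^2/h\le Ct_Q^2$, estimate (11) yields $\langle|b_i|^2\rangle_Q\le C(t_Q^{2/3}+t_Q^2)$. Summing over $Q$ and applying Jensen's inequality proves (10). ∎

The second lemma supplies the competitors. A family of random vectors is called *uniformly sub-Gaussian* if $\mathbb Ee^{|X|^2/C}\le C$ for all its members.

**Lemma 3.** *Let $U_0,\dots,U_N=g$ be $C^3$ functions whose derivatives of orders one to three are bounded by $\mathsf P$. Suppose that either*

*(i) $\alpha=\min(c^4h,1)$, or*

*(ii) $\alpha=\min(\omega,1)$, and $\|\nabla U_i(x)\|_\infty\le c/2$ for all $i$ and all $|x|\le\log N$.*

*Put $a=h/\sqrt\alpha$, and suppose $|U_{i+1}-U_i|\le a\mathsf P$. If $m$ and $\Lambda_0$ are large in terms of these bounds, there is a random $u\in\mathcal U_m(\Lambda)$ with independent components, and with $u_i\equiv0$ whenever $U_i\equiv0$, such that*
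$$\mathbb E\mathcal R_i^2+h\,\mathbb E|b_i(X_i)-\nabla U_i(X_i)|^2\le Ca^2$$
*whenever $X_i$ is uniformly sub-Gaussian and $X_i,u_i,\xi_i$ are independent.*

*Proof.* Put $d_i=b_i-\nabla U_i$. Since $c\sqrt h\le1$, we have $|y-x|\le\sqrt h\,\mathsf P$ and $\sqrt h|d_i|\le\mathsf P$. If $|u_k-U_k|\le a\mathsf P$ for all $k$, then Taylor's formula in (6), together with $a\ge h$, gives
$$|\mathcal R_i|\le\big(a+\sqrt h\,|d_i(x)|\big)\mathsf P.\tag{12}$$

Let $\kappa\ge\max(2,c_0^{-6})$ be a constant chosen below. If $\alpha\le\kappa^2c^4h$, take $u=U$. By (4), $\sqrt h|d_i|\le\sqrt h\,c^{-2}\mathsf P\le\kappa a\mathsf P$, which proves the claim. This includes case (i).

Otherwise we are in case (ii), and
$$\delta:=\frac{\kappa h}{\alpha c^2}<1,\qquad(\Lambda h^3)^{2/5}\ge\alpha/2.$$
Choose a smooth $1$-periodic sawtooth $\sigma$ with $|\sigma|\le1$, $|\sigma'|\le C/\delta$ and $|\sigma''|\le C/\delta^2$, such that $\sigma'=1$ outside $[0,\delta]+\mathbb Z$. Fix a smooth compactly supported $\psi$ with $\psi(s)=\operatorname{artanh}s-s$ for $|s|\le1/2$.

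Since $|\psi^{(k)}(s)|\le C|s|^{3-k}$ for $k\le2$, the functions $V_i^j=c^3\psi(\partial_jU_i/c)$ and their first two derivatives are bounded by $\mathsf P$, uniformly in $c$. With independent phases $\phi_i$, uniform on $[0,1]$, set $u_N=g$ and
$$u_i(x)=U_i(x)+a\sum_{j=1}^nV_i^j(x)\,\sigma\Big(\frac{x_j}{ac^2}+\phi_i\Big),\qquad i<N.$$

The gradient and Hessian of $u_i$ are bounded by
$$\Big(1+\frac1{\delta^2ac^4}\Big)\mathsf P=\Big(1+\frac{\alpha^{5/2}}{\kappa^2h^3}\Big)\mathsf P\le\Big(1+\frac{6\Lambda}{\kappa^2}\Big)\mathsf P,$$
where $\mathsf P$ does not depend on $\kappa$. Thus $u\in\mathcal U_m(\Lambda)$ once $\kappa$, $m$ and $\Lambda_0$ are large.

Call $x$ exceptional if $x_j/(ac^2)+\phi_i\in[0,\delta]+\mathbb Z$ for some $j$. Each $x$ is exceptional with probability at most $n\delta$, and then $|d_i|\le c\,\mathsf P$. At every other point,
$$\big|\partial_ju_i-\partial_jU_i-c\,\psi(\partial_jU_i/c)\big|\le a\mathsf P.$$
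For $|x|\le\log N$, this says that $\partial_ju_i$ is within $a\mathsf P$ of $S_c^{-1}(\partial_jU_i)$, so $|d_i|\le a\mathsf P$. For $|x|>\log N$ it gives $|d_i|\le\mathsf P$, and this event has probability smaller than any power of $h$. Hence
$$h\,\mathbb E\big[|d_i|^2\mathsf P\big]\le C(hc^2\delta+ha^2+h^2)\le Ca^2.$$
Together with (12), this proves the lemma. ∎

## Appendix C. Proofs

**Lemma 4.** *If the control vanishes, the target is erased.*

*Proof.* Start from $X_0\sim N(0,I_n)$. Let $\mathbb P$, $\mathbb P^R$ and $\mathbb P^0$ be the path laws with controls $b$, $b\mathbf 1_{|x|\le R}$ and $0$. The marginals of $\mathbb P^0$ have uniformly bounded densities. By Pinsker's inequality,
$$\operatorname{TV}(\mathbb P^0,\mathbb P^R)^2\le\frac h4\sum_{i<N}\mathbb E^0\big[|b_i(X_i)|^2\mathbf 1_{|X_i|\le R}\big]\longrightarrow0.$$
The laws $\mathbb P$ and $\mathbb P^R$ agree on paths that stay in the ball. Therefore
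$$\operatorname{TV}(\mathbb P,\mathbb P^0)\le2\operatorname{TV}(\mathbb P^0,\mathbb P^R)+\mathbb P^0\big(\max_i|X_i|>R\big).$$
The last term is at most $C/R^2$ by Doob's inequality, so $\operatorname{TV}(\mathbb P,\mathbb P^0)\to0$. Under $\mathbb P^0$, $X_N$ is a centered Gaussian whose covariance tends to $(2e^T-1)I_n$. ∎

**Lemma 5.** *For fixed $\ell$, we have $\inf_{\mathcal U_m(\Lambda)}\mathcal L\le Ch^2/\sqrt\alpha$ with $\alpha=\min(c^4h,1)$. Under (3), the same bound holds with $\alpha=\min(\omega,1)$.*

*Proof.* Apply Lemma 3 to the ramp (2) with $M=\lceil N\sqrt\alpha\rceil$. In a rollout of fixed length, the state $X_j$ is uniformly sub-Gaussian and independent of $u_j$. Each residual thus has mean square at most $Ch^2/\alpha$.

Residuals before the ramp are zero, so at most $M+\ell\le CN\sqrt\alpha$ starting indices contribute. The expected loss is therefore at most $Ch^2/\sqrt\alpha$, and some choice of phases satisfies this bound. ∎

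***Proof of Theorem 1.*** Lemma 5 gives $\mathcal L(u^N)\le Ch^{3/2}c^{-2}$. In the notation of Lemma 2,
$$h\sum_iE_i\le C\omega\big(1+\mathcal L(u^N)/h^2\big)\le C\big(\omega+c^2\sqrt h+(\Lambda h^{7/4})^{2/5}\big)\longrightarrow0.$$
Since $R$ is arbitrary, (10) and Jensen's inequality show that the control vanishes. Lemma 4 completes the proof. ∎

***Proof of Theorem 2.*** The expression in (a) is comparable to $h^2/\sqrt{\min(\omega,1)}$, so Lemma 5 gives the upper bound.

Since $\pi$ is integrable, we can choose $R$ so that $g$ is not affine on $[-R,R]^n$. Let $\gamma>0$ be its $L^1$ distance there from the affine functions. By a *window of duration $s$* we mean the last $\lceil s/h\rceil$ indices $i<N$.

*Step 1: every $u\in\mathcal U_m(\Lambda)$ satisfies*
$$\mathcal L(u)\ge h^2/C.\tag{13}$$
Write $\mathcal L(u)=\eta h^2$, $y_i=\rho_i/h$ and $F_i=\|u_i-g\|_1$. Then $h\sum_iy_i^2\le C\eta$. By (7) and (8), $u_{i+1}$ is within $Cy_i$ of an affine function with slope $\langle b_i\rangle_K$. It follows that
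$$\gamma\le F_{i+1}+Cy_i,\qquad\|b_i\|_2\le C(1+F_{i+1}+y_i).$$
Estimate (9) now gives $F_i\le F_{i+1}+Ch(1+F_{i+1}^2+y_i^2)$.

Fix a small $s>0$. If $\eta>s$ there is nothing to prove. Otherwise, backward induction from $F_N=0$ gives $F_i\le Cs\le\min(1,\gamma/2)$ on the window of duration $s$. Thus $y_i\ge\gamma/C$ on that window, and $\eta\ge s\gamma^2/C$. This proves (13), without using (3).

*Step 2: the cost of flattening $g$.* Take a window of duration $s$ with $c_0^2\sqrt h\le s\le T$. Let $\bar\rho^2$ and $\bar b^2$ be the means of $\rho_i^2$ and $\|b_i\|_2^2$ over it. Then $\bar\rho^2\le C\mathcal L(u)/s$. For $i$ in the window, summing (9) and using (8) with $p=0$ gives
$$\gamma\le C\big(s\bar\rho/h+s+s\bar b^2\big)+C\big(\rho_i/\sqrt h+\|b_i\|_2\big).$$
Averaging over the window yields
$$\gamma\le C\big(\sqrt{s\mathcal L(u)}/h+s+\bar b+s\bar b^2\big).\tag{14}$$

*Step 3: the lower bound in (a).* Suppose $\omega$ is small. Take $s=\sqrt\omega$, and write $\mathcal L(u)=\eta h^2/\sqrt\omega$. The mean of $E_i$ over the window is at most $C(\omega+\eta)$. If $\omega+\eta\le1$, then (10) and (14) give
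$$\gamma\le C(\omega+\eta)^{1/6}.$$
Hence there is $\omega_0>0$ such that $\omega\le\omega_0$ forces $\eta\ge\omega_0$. For $\omega>\omega_0$, the required bound is (13).

*Step 4: proof of (b).* The two conditions in (b) together say that $\omega\to0$. If they hold, part (a) gives $h\sum_iE_i\le C\sqrt\omega\to0$ for every $R$. The target is then erased, by (10) and Lemma 4.

If they fail, then $\mathcal L(u^N)\le Ch^2$ along a subsequence. Were the control to vanish, we would have $\bar b\to0$ for each fixed $s$. Then (14) would give $\gamma\le C(\sqrt s+s)$ for all small $s>0$, a contradiction.

*Step 5: proof of (c).* By Assumption 4 and (1), $|\nabla u^\star|+|\partial_t\nabla u^\star|\le C(1+|x|)$ and $|\partial_tu^\star|\le\mathsf P$. Lemma 3(ii) therefore applies to $U_i=u^\star(ih,\cdot)$, with $a\asymp h$.

Let $X^\circ$ be the Euler sampler with control $\nabla U_i$. Its states are uniformly sub-Gaussian. By Markov's inequality, some choice of phases satisfies both
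$$\mathcal L(u)\le Ch^2,\qquad h\sum_i\mathbb E|b_i(X_i^\circ)-\nabla U_i(X_i^\circ)|^2\le Ch.$$
The first bound and (13) make this sequence near-minimizing. By the second bound and Pinsker's inequality, $\mu_u$ is within $C\sqrt h$ of the law of $X_N^\circ$ in total variation.

Along the exact diffusion, freezing the drift over one step changes it by $O(\sqrt h)$ in $L^2$. Girsanov's theorem and Pinsker's inequality then put the law of $X_N^\circ$ within $C\sqrt h$ of $\mu^\star$. ∎

**Remark 2.** The relation between $b_i$ and $\nabla u_i$ enters Lemma 2 only in the proof of (10). For the hybrid parametrization, add $h\langle|z_i-\nabla u_i|^2\rangle_Q$ to $\rho_Q^2$. Since $|b_i-S_c(\nabla u_i)|\le|z_i-\nabla u_i|$, Lemma 1 still applies. The competitors remain available with $z_i=\nabla u_i$.

For the direct parametrization, take the ramp with $M=N$, and let $b_i$ be the projection of $\nabla U_i$ onto $[-c/2,c/2]^n$. For hard clipping, take the same ramp. In both cases (3) gives $d_i=0$ on $|x|\le\log N$, so (12) gives a loss of order $h^2$. Inequality (14), which does not use (10), then rules out a vanishing control as in Step 4.

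***Proof of Theorem 3.*** Put $\tau=\ell h$. For $\Lambda_0$ large, $\mathcal U_0(\Lambda)$ contains the ramps and the grid values of $u^\star$. The controls of all its members are $\Lambda$-Lipschitz and bounded by $\Lambda(1+|x|)$.

*(a)* Start at $X_i=x$, and let $i<k\le\min(i+\ell,N)$. For $i\le j\le k$, the increment $X_j-x$ has $L^4$ norm at most $C(1+|x|)\sqrt\tau$. Taylor's formula and the Lipschitz bound give
$$\sum_{j=i}^{k-1}\mathcal R_j=u_k(x)-u_i(x)+\sqrt h\sum_{j=i}^{k-1}\big(\nabla u_k(x)-b_j(x)\big)\cdot\xi_j+\mathcal E,\tag{15}$$
where $(\mathbb E\mathcal E^2)^{1/2}\le C\tau(1+|x|)^2$.

Take the ramp with $M=\lceil Nc^2\sqrt\tau\rceil$. By (4), (15) and $c^4\tau\le1$, its local and rollout residuals have mean square at most $C\tau/c^4$. A fraction at most $Cc^2\sqrt\tau$ of the starting indices contributes. Every near-minimizer therefore satisfies $\mathcal L(u)\le C\tau^{3/2}c^{-2}$.

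For such a $u$ and for $\ell\le k\le N$, define
$$f_k=\frac1\ell\sum_{j=k-\ell}^{k-1}|\nabla u_k-b_j|_1,$$
where $|\cdot|_1$ is the vector $1$-norm. The Gaussian sum in (15) is centered, with variance $h\sum_j|\nabla u_k(x)-b_j(x)|^2$. So on every fixed ball $B_R$, Assumption 2 gives
$$h\sum_k\int_{B_R}f_k\le C\big(\sqrt{\mathcal L(u)/\tau}+\sqrt\tau\big).$$

Now sum $|\nabla u_k|_1\le f_k+\ell^{-1}\sum_{j=k-\ell}^{k-1}|b_j|_1$ over $k$. Each $j$ occurs at most $\ell$ times, so
$$\sum_{j<N}\big(|\nabla u_j|_1-|b_j|_1\big)\le\sum_{j<\ell}|\nabla u_j|_1+\sum_kf_k.$$
By the first inequality in (4),
$$h\sum_{j<N}\int_{B_R}|b_j|^3\le Cc^2\big(\sqrt\tau+\sqrt{\mathcal L(u)/\tau}\big)\le C(c^4\tau)^{1/4}\longrightarrow0.$$
The control vanishes, and Lemma 4 applies.

*(b)* First take $u_i=u^\star(ih,\cdot)$ and $d_i=b_i-\nabla u_i$, so that $|d_i|\le c^{-2}\mathsf P$. By (1) and Assumption 4, $\partial_t^2u^\star$ and $\partial_t\nabla u^\star$ are bounded by $\mathsf P$. Taylor's formula and (1) give
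$$\mathcal R_i=-\sqrt h\,d_i\cdot\xi_i+\tfrac h2\big(\xi_i^\top\nabla^2u_i\,\xi_i-\Delta u_i\big)-\tfrac h2|d_i|^2+O(h^{3/2}\mathsf P).$$
The first two terms are martingale differences. Hence the loss is at most $C\tau(c^{-4}+h)=o(\tau^2)$.

Now let $u$ be near-minimizing, so that $\mathcal L(u)\le\eta\tau^2$ for some positive $\eta\to0$. Put $v_i^2=\int\mathbb E[\mathcal D_i^2\mid X_i=x]\,q_i(dx)$. Averaging over residue classes gives an integer $0\le r\le\sqrt\eta\,\ell$ with
$$\sum_{i\equiv r\ (\mathrm{mod}\ \ell)}v_i^2\le C\sqrt\eta\,\tau.$$
This class has at most $2T/\tau$ elements, so $\sum_{i\equiv r}v_i\to0$ by the Cauchy–Schwarz inequality.

Let $\mathbb P$ and $\mathbb P^0$ be as in Lemma 4. Under $\mathbb P$, $\max_i|X_i|$ is tight. The densities of the $X_i$ are uniformly bounded, because each step is a diffeomorphism with Jacobian at least $1-Ch$, followed by a convolution. On each ball, the law of $X_i$ is thus at most $Cq_i$. Consequently $\sum_{i\equiv r}\mathcal D_i=\sum_{j=r}^{N-1}\mathcal R_j$ tends to zero in probability.

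We have $\log(d\mathbb P/d\mathbb P^0)=\sum_{j<N}(\frac h2|b_j|^2+\sqrt h\,b_j\cdot\xi_j)$. Since $rh\to0$, the first $r$ terms of this sum and the difference $u_r(X_r)-u_r(X_0)$ are negligible. Therefore
$$\Xi:=g(X_N)-u_r(X_0)-\log\frac{d\mathbb P}{d\mathbb P^0}\longrightarrow0\quad\text{in }\mathbb P\text{-probability}.$$

Define $\mathbb Q$ by $d\mathbb Q/d\mathbb P^0=\pi(X_N)/\mathbb E^0[\pi(X_N)\mid X_0]$. Then $d\mathbb Q/d\mathbb P=H(X_0)e^\Xi$ for a positive function $H$. Choose $\eta'\to0$ so that the event $A=\{|\Xi|\le\eta'\}$ satisfies $\mathbb P(A)\to1$.

The linear growth of $b$ gives $\mathbb E^0|\log(d\mathbb P^0/d\mathbb P)|\le C$, and hence $\mathbb P^0(A)\to1$. The function $\pi$ is bounded, because it is integrable and $\nabla^2g$ is bounded. So $d\mathbb Q/d\mathbb P^0$ is bounded on $\{|X_0|\le R\}$, uniformly in $N$. As $X_0$ is standard Gaussian under all three laws, $\mathbb Q(A)\to1$.

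Thus $\mathbb P(A\mid X_0)$ and $\mathbb Q(A\mid X_0)$ both tend to one in probability. The ratio of the second to the first lies between $e^{-\eta'}H(X_0)$ and $e^{\eta'}H(X_0)$. It follows that $H(X_0)\to1$ and $d\mathbb Q/d\mathbb P\to1$ in $\mathbb P$-probability. This gives $\operatorname{TV}(\mathbb P,\mathbb Q)\to0$.

Finally, under $\mathbb Q$ and given $X_0=x$, the density of $X_N$ is proportional to $\pi$ times a Gaussian density that converges to that of $N(e^{T/2}x,(e^T-1)I_n)$. By Bayes' formula, the limit is the terminal law of the exact reverse diffusion started at $x$. Scheffé's lemma and integration over $x$ give $\operatorname{TV}(\mu_u,\mu^\star)\to0$. ∎
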